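# Logarithmic Regret in Quantum Linear MDPs Without Replay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum reinforcement learning (RL) algorithms with logarithmic regret get their speedup by running one experiment many times. We ask whether the speedup survives when nothing can be replayed. An adversary picks the initial states, trajectories are classical, and the agent may call the transition oracle only at its current state-action pair, once forward and once in inverse. For linear Markov decision processes (MDPs) with dimension $d$ and horizon $H$, we prove regret $\mathcal O(d^2H^3\log^3(dHT/\delta))$ over $T$ episodes. A polynomial-time variant has regret $\mathrm{poly}(d,H,\log T)$. The algorithm uses quantum calls only on its current value function, and corrects for later changes with classical samples whose variance is bounded by the regret certificate itself. Two $\Omega(\sqrt T)$ lower bounds mark the limits of the result. The speedup disappears if the known reward changes between episodes, or if linearity is relaxed to small eluder dimension.

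## 1 Introduction

Classical exploration costs $\Omega(\sqrt T)$ regret. Zhong, Hu, Xue, Li and Wang (2023) gave quantum algorithms with $\mathrm{poly}(\log T)$ regret for tabular and linear mixture MDPs. They fix the initial state and describe this as no loss of generality. Classically the assumption is harmless in these models, and also in linear MDPs, where adversarial initial states are allowed (Jin et al., 2020).

In the quantum analysis the assumption does real work. Mean estimation to accuracy $\epsilon$ repeats one unitary about $1/\epsilon$ times, so the agent must restart the same policy from the same place. Ambainis, Doriguello and Lim (2025) object that earlier logarithmic-regret algorithms implicitly contain a regret-free simulator phase. In a large MDP with changing initial states, however, no state need ever occur twice. This leads to our question:

> *Is logarithmic regret possible if the agent can never query a state after leaving it?*

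We answer it for linear MDPs. Zhong et al. leave this class open even for a fixed initial state, because quantum estimation offers neither martingale concentration nor uniform convergence.

**Contributions.**

- With two calls per step and adversarial initial states, linear MDPs admit regret $\tilde{\mathcal O}(d^2H^3)$ (Theorem 1). Regret $\tilde{\mathcal O}(d^4H^5)$ is attainable in polynomial time (Theorem 2).
- If a new reward is announced before each episode, regret $\Omega(\sqrt T)$ is unavoidable, even with a fixed initial state and $d=\mathcal O(\log T)$ (Theorem 3). Thus uniform convergence at the quantum rate fails in linear MDPs, and the upper bounds hold in spite of this.
- Without replay, a model class of eluder dimension $\mathcal O(\log T)$ can force regret $\Omega(\sqrt T)$ (Theorem 4).

**Challenges and Technical Overview.** There are three obstacles.

- Each oracle is available for only two calls, so amplitude estimation cannot be run.
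- Value iteration must re-evaluate old transitions on new value functions. By then the old oracles are gone.
- Restarting the estimation whenever the next-step value function changes would multiply the number of restarts at every step, at a cost exponential in $H$.

We handle them as follows.

- A small quantum register accumulates a weighted sum of conditional means across different oracles. Its error depends on the squared *means* of the summands instead of their variances (Lemma 1).
- We write $\mathbb PV=\mathbb PV_t+\mathbb P(V-V_t)$, where $V_t$ is the value function held during visit $t$. The register handles the first term. The observed next state handles the second, for all future $V$ at once.
- The total variance of the second term is at most about $H$ times the sum $B$ of all exploration bonuses. This gives $B\lesssim\mathrm{poly}(d,H,\log T)(1+\sqrt B)$, so no restart is needed.

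## 2 Preliminaries

**Episodic MDPs.** An MDP has finite state and action spaces $\mathcal S,\mathcal A$, kernels $\mathcal P_h$, and known rewards $R_h\in[0,1]$ for $h\in[H]$. We write $z=(s,a)$ and $\mathbb P_hV(z)=\sum_{s'}\mathcal P_h(s'\mid z)V(s')$. The value functions $V_h^\pi,V_h^*,Q_h^*$ are the usual ones, with $V_{H+1}=0$. The initial state $s_1^t$ of episode $t$ may depend arbitrarily on earlier trajectories, and

$$\mathrm{Regret}(T)=\sum_{t=1}^T\big[V_1^*(s_1^t)-V_1^{\pi^t}(s_1^t)\big].$$

We write $\mathrm{clip}$ for truncation to $[0,H]$.

**Definition 1** (Linear MDP; Jin et al., 2020). There are known features $\phi_h(z)\in\mathbb R^d$ with $\|\phi_h(z)\|_2\le1$ such that, for every $h<H$ and $V:\mathcal S\to[0,H]$,

$$\mathbb P_hV=\phi_h^\top w_h[V]\quad\text{for some vector with }\|w_h[V]\|_2\le H\sqrt d.$$

We put $w_H[0]=0$. Unlike in a linear mixture MDP, the next-state distributions are not described by few parameters.

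## 3 Quantum Reinforcement Learning Without Replay

### 3.1 Quantum-Accessible Environments

A transition oracle at $(h,z)$ is any unitary with

$$U|0\rangle=\sum_{s'}\sqrt{\mathcal P_h(s'\mid z)}\,|s'\rangle|\mathrm{garbage}(s')\rangle.$$

The garbage and the action of $U$ on other inputs are arbitrary, and may change between visits.

### 3.2 The Exploration Problem

At step $h$ the agent observes $s_h$ and commits to $a_h$. It may then apply the oracle at $(h,s_h,a_h)$ once, and its inverse once, to its own registers. Afterwards the environment draws a fresh classical state $s_{h+1}\sim\mathcal P_h(\cdot\mid s_h,a_h)$.

The agent may keep a private quantum memory. Every call is attached to an action that is actually taken and charged in the regret. One forward and one inverse call per visit is also what the tabular algorithm of Zhong et al. uses to collect data.

For running times, we assume that features and rewards are computed by known polynomial-size circuits. We treat arithmetic and controlled rotations as exact.

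## 4 Warmup: Summing Conditional Means

Consider a stream of at most $T$ triples $(U_t,f_t,u_t)$. Here $U_t$ is a transition oracle, $f_t:\mathcal S\to[-1,1]$ is known, and $u_t\in\mathbb R^d$ is known with $\|u_t\|_2\le1$. Let $r_t$ be the mean of $f_t$ under $U_t$. We want to estimate $\mu=\sum_tr_tu_t$.

Let $D$ be the least power of two above $(2dT)^{10}$, and let $\kappa=\sqrt{8\log(2TD^8)}$. With Pauli matrices $X,Z$, define the reflection $N_\alpha=\alpha Z+\sqrt{1-\alpha^2}\,X$.

**Algorithm 1 (Accumulator).**

- **Start.** Prepare the *pointer* $\sum_x\psi(x)|x\rangle$ on $x\in\{-D,\dots,D-1\}^d$, where $\psi(x)=\prod_jD^{-1/2}\cos(\pi x_j/2D)$.
- **Feed$(U,f,u)$.** Controlled on $x$, let $\alpha$ be $\langle x,u\rangle/(\kappa D)$ truncated to $[-\frac12,\frac12]$.
  1. Apply $U$ to a fresh work register. Rotate a flag qubit of that register so that, given $s'$, its $Z$-expectation is $f(s')$. Call this composite $\tilde U$.
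  2. Apply $\exp(\frac{i\pi}4Z\otimes N_\alpha)$ to the flag and a fresh ancilla qubit $|0\rangle$.
  3. Apply $\tilde U^\dagger$. Controlled on the work register being nonzero, apply $N_\alpha$ to the ancilla. Discard the work register and the ancilla.
- **Read.** Using the Fourier transform, measure the commuting cyclic shifts $\mathsf S_j:|x+e_j\rangle\mapsto|x\rangle$. If the eigenvalues are $\zeta_j$, return $\hat\mu_j=2\kappa D\,\mathrm{Im}\,\zeta_j$.

**Lemma 1.** For every such stream,

$$\|\mathbb E\hat\mu-\mu\|_2\le\frac1T,\qquad \mathbb E\|\hat\mu-\mu\|_2^2=\mathcal O\Big(d\log(2dT)+\sum_tr_t^2\|u_t\|_2^2\Big).$$

*Proof.* See Appendix A. ∎

A classical estimator would have $\mathrm{Var}(f_t)$ in place of $r_t^2$. Subtracting a good prediction from $f_t$ shrinks $r_t$ but does not change the variance, and this is the source of the speedup.

Nothing is observed before Read. The lemma therefore also holds conditionally on a stream that a classical process generates and stops adaptively.

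## 5 Results for Linear MDPs

Fix $\delta\in(0,1)$ and absolute constants $c_1$ and then $C$, both sufficiently large. Set

$$\iota=\log\frac{8dHT}\delta,\quad K_0=\lceil c_1CdH^2\iota^2\rceil,\quad \tau=\sqrt L,\quad \beta=C\iota\tau,\quad \Gamma=H^2\beta,$$

where $L\ge d$ depends on the planner and is given below.

Episodes are grouped into phases. We write $t\in k$ if episode $t$ lies in phase $k$, and $t\prec k$ if it lies in an earlier phase. At the start of phase $k$, a planner supplies a deterministic policy $\pi^k$, reference functions $V^k_{h+1}:\mathcal S\to[0,H]$, and widths $\rho_h^k(z)\ge0$.

We suppress $h$ when it is fixed. For $t\in k$, the pair visited at step $h$ is $z_t$, its feature is $\phi_t$, the next state is $s'_t$, and $V_t=V^k_{h+1}$.

**Value estimation.** Algorithm 2 records weights $\omega_t$, predictions $m_t$, and one readout $\hat y^j$ per phase. From these we form

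$$\Lambda^k=H^{-2}I+\sum_{t\prec k}\omega_t\phi_t\phi_t^\top,\qquad b^k(z)=\beta\|\phi(z)\|_{(\Lambda^k)^{-1}},$$

$$\hat w^k[V]=(\Lambda^k)^{-1}\Big(\sum_{j<k}(\Lambda^j)^{1/2}\hat y^j+\sum_{t\prec k}\omega_t\phi_t\big(m_t+(V-V_t)(s'_t)\big)\Big).\tag{1}$$

The readouts in (1) do not depend on $V$. We also use the plain regression

$$\check w^k[F]=(\Lambda^k)^{-1}\sum_{t\prec k}\omega_t\phi_tF(s'_t).$$

**Algorithm 2 (Replay-Free Quantum Value Iteration).** For phases $k=1,2,\dots$, until $T$ episodes have been played:

1. Call the planner, and start one accumulator for each $h$.
2. Play $\pi^k$. At each step of each episode $t$, compute
$$n_t=\|\phi_t\|_{(\Lambda^k)^{-1}},\qquad g_t=\min\{H,\ b^k(z_t)+\rho^k(z_t)\},$$
$$\omega_t=1/\max\{Hg_t,\ \Gamma n_t,\ 1/T\},\qquad m_t=\mathrm{clip}\big(\phi_t^\top\hat w^k[V_t]\big).$$
Feed the current oracle to that step's accumulator, with
$$f_t=(V_t-m_t)/H,\qquad u_t=\Gamma\omega_t(\Lambda^k)^{-1/2}\phi_t.$$
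3. End the phase after the first episode at which, for some $h$, either $\sum_{t\in k}\omega_tn_t^2\ge1$ or $\sum_{t\in k}g_t\ge\Gamma\tau$.
4. For each $h$, read $\hat\mu$. Let $\hat y^k$ be the projection of $(H/\Gamma)\hat\mu$ onto the centered Euclidean ball of radius $3\tau$.

**Planning by elimination ($L=d$).** Let $Q_{h,w}=\mathrm{clip}(R_h+\phi_h^\top w)$, $\mathcal W_h^0=\{w:\|w\|_2\le H\sqrt d\}$ and $\mathcal V^k_{H+1}=\{0\}$. For $h=H,\dots,1$, set

$$\mathcal W_h^k=\{w\in\mathcal W_h^{k-1}:\|w-\hat w_h^k[V]\|_{\Lambda_h^k}\le\beta\text{ for some }V\in\mathcal V^k_{h+1}\},$$

$$\mathcal V_h^k=\{\max_aQ_{h,w}(\cdot,a):w\in\mathcal W_h^k\}.$$

The policy is greedy for $\max_{w\in\mathcal W_h^k}Q_{h,w}$. The reference $V^k_{h+1}$ is any member of $\mathcal V^k_{h+1}$, and

$$\rho_h^k(z)=\max_{V\in\mathcal V^k_{h+1}}\big(\phi_h(z)^\top\check w_h^k[\,|V-V^k_{h+1}|\,]\big)_+.$$

If some set is empty, the planner's outputs are arbitrary.

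**Planning by value iteration ($L=K_0d^2$).** Start from $\overline Q_h^0=H-h+1$ and $\underline Q_h^0=0$. For $h=H,\dots,1$, set

$$\overline Q_h^k=\min\big\{\overline Q_h^{k-1},\ \mathrm{clip}(R_h+\phi_h^\top\hat w_h^k[\overline V^k_{h+1}]+b_h^k)\big\},$$

$$\underline Q_h^k=\max\big\{\underline Q_h^{k-1},\ \mathrm{clip}(R_h+\phi_h^\top\hat w_h^k[\underline V^k_{h+1}]-b_h^k)\big\}.$$

Here $\overline V$ and $\underline V$ are the maxima over actions, and both vanish at step $H+1$. The policy is greedy for $\overline Q^k$, the reference is $\overline V^k$, and $\rho^k=(\overline Q^k-\underline Q^k)_+$.

**Theorem 1.** For every linear MDP and every adaptive choice of initial states, Algorithm 2 with the elimination planner satisfies, with probability at least $1-\delta$,

$$\mathrm{Regret}(T)=\mathcal O(d^2H^3\iota^3).$$

**Theorem 2.** Under the same conditions, Algorithm 2 with the value iteration planner has regret $\mathcal O(d^4H^5\iota^5)$ with probability at least $1-\delta$. It runs in time polynomial in $d,H,T,|\mathcal A|,\log|\mathcal S|$ and $\iota$.

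*Proof.* Appendix B has the details. The classical part of the error in (1) is at most $\beta/3$ (Lemma 3), and so is the quantum part (Lemma 4). Given this, both $g_t$ and the regret of an episode are bounded by expected sums of bonuses (Lemma 5). The choice of weights then gives

$$B=\tilde{\mathcal O}\big(\beta H(\Gamma d+\sqrt{dHB})\big)$$

for the total bonus $B$, and we solve for $B$. ∎

Both versions keep only $\mathcal O(dH\log(2dT))$ qubits between steps. We know of no earlier worst-case $o(\sqrt T)$ bound for linear MDPs without replay.

## 6 Lower Bounds

Our algorithm relies on the candidate value functions converging. Suppose instead that a new linear reward is announced before each episode, and regret is measured against that episode's optimal value. Classically the rate is still $\sqrt T$ (Amani et al., 2023). For a quantum agent, the change removes the speedup.

**Theorem 3.** Let $1\le q\le T$. There is a distribution over linear MDPs with common features, $H=2$, $d=\mathcal O(\log 2T)$, a fixed initial state and i.i.d. announced rewards, on which every agent making $q$ calls per episode has expected regret $\Omega(\sqrt{T/q})$. This holds even for garbage-free oracles that may be called at any pair.

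Linearity matters as well.

**Theorem 4.** There is a known class of $\mathcal O(T)$ MDPs with $H=2$, two actions, a fixed reward and i.i.d. initial states, whose transition probabilities have eluder dimension $\mathcal O(\log 2T)$ at every scale. On this class, every agent making $q\ge1$ calls per step, all at its current state, has worst-case expected regret $\Omega(\sqrt T/q)$.

*Proof.* See Appendix C for both theorems. ∎

## 7 Related Works

- **Quantum RL.** Zhong et al. (2023) obtain $\tilde{\mathcal O}(d^{5/2}H^{9/2})$ regret for linear mixture MDPs, a class incomparable to ours, by replaying policies. Ganguly et al. (2023) treat tabular MDPs. Wang et al. (2021), Ambainis et al. (2025) and Doriguello (2026) use a generative model. The quantum linear bandit results of Wan et al. (2023) and Liu, Li and Lui (2026) assume a fixed action set whose oracles can be called repeatedly.
- **Quantum estimation.** The closest precedent for Lemma 1 is Hu et al. (2024). They estimate a nearly common scalar mean from non-identical oracles, using uncomputation and $\Omega(\log(1/\epsilon))$ calls to each. Our pointer and its truncation follow Jordan (2005) and Cornelissen et al. (2022), with the window of Bužek et al. (1999). The correction in step 3 adapts repeat-until-success circuits (Paetznick and Svore, 2014). Lower bounds for estimating many means at once appear in Cornelissen et al. (2022) and Huggins et al. (2022). Theorem 3 is a regret counterpart.
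- **Classical techniques.** Reference value functions come from Sidford et al. (2018) and Zhang et al. (2020). Weights combining variance and uncertainty come from Zhou and Gu (2022). Our planners adapt Zanette et al. (2020) and He et al. (2023). Lumbreras and Tomamichel (2024) show that vanishing noise permits polylogarithmic regret in linear bandits. There the vanishing noise is an assumption, whereas here the quantum calls produce it.

## 8 Conclusion

Logarithmic regret in linear MDPs needs neither replay nor uniform convergence at the quantum rate. It suffices to measure the conditional means of the agent's current value function and leave the rest to classical samples. Two questions remain open.

**Optimal rates.** We have no lower bound matching $d^2H^3$, and we do not know whether this rate is attainable in polynomial time.

**Beyond linearity.** Theorem 4 rules out the eluder dimension as a sufficient condition. Which parameter characterizes logarithmic regret without replay?

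## Appendix A: Proof of Lemma 1

**One feed.** Let $O=\tilde U^\dagger Z\tilde U$, with $Z$ acting on the flag. Then $O|\mathbf 0\rangle=r|\mathbf 0\rangle+\sqrt{1-r^2}\,|w\rangle$ for a unit vector $w\perp\mathbf 0$ that does not depend on $x$.

Before its last correction, Feed applies $(I+iO\otimes N_\alpha)/\sqrt2$. Since $N_\alpha^2=I$, the discarded registers end in the state

$$\Psi(\alpha)=\tfrac1{\sqrt2}\Big[|\mathbf 0\rangle\big(|0\rangle+irN_\alpha|0\rangle\big)+i\sqrt{1-r^2}\,|w\rangle|0\rangle\Big].$$

Hence

$$\langle\Psi(\alpha')|\Psi(\alpha)\rangle=1+\frac{ir}2(\alpha-\alpha')-\frac{r^2}4\big\|(N_\alpha-N_{\alpha'})|0\rangle\big\|^2.$$

On $[-\frac12,\frac12]$ the map $\alpha\mapsto N_\alpha|0\rangle$ is $(2/\sqrt3)$-Lipschitz. Using $|e^{iy}-1-iy|\le y^2/2$, we get

$$\big|\langle\Psi(\alpha')|\Psi(\alpha)\rangle-e^{ir(\alpha-\alpha')/2}\big|\le r^2(\alpha-\alpha')^2/2.\tag{2}$$

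**The readout.** The window vanishes at $\pm D$, so wrap-around contributes nothing and

$$\mathbb E\zeta_j=\sum_x\psi(x)\psi(x+e_j)\prod_t\langle\Psi_t(\alpha_t(x))|\Psi_t(\alpha_t(x+e_j))\rangle.$$

The coefficients $\psi(x)\psi(x+e_j)$ are nonnegative and sum to $\cos(\pi/2D)$.

Under $\psi^2$, the coordinates of $x$ are independent, centered and bounded by $D$. By Hoeffding's inequality, some $\alpha_t(x)$ is truncated with probability at most $2Te^{-\kappa^2/8}=D^{-8}$. By Cauchy–Schwarz, the terms with a truncation at $x$ or at $x+e_j$ have total coefficient at most $2D^{-4}$.

In every other term, $\alpha_t(x+e_j)-\alpha_t(x)=u_{tj}/(\kappa D)$. Put $\theta_j=\mu_j/(2\kappa D)$ and $v_j=\sum_tr_t^2u_{tj}^2$. All factors have modulus at most one, so the errors in (2) add:

$$|\mathbb E\zeta_j-e^{i\theta_j}|\le\frac{\pi^2}{8D^2}+\frac4{D^4}+\frac{v_j}{2\kappa^2D^2}\le\frac{2+v_j/(2\kappa^2)}{D^2}=:\varepsilon_j.$$

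Since $|\zeta_j|=1$, this implies $\mathbb E|\zeta_j-e^{i\theta_j}|^2\le2\varepsilon_j$. Therefore

$$|\mathbb E\hat\mu_j-2\kappa D\sin\theta_j|\le\frac{4\kappa+T}D,\qquad \mathbb E(\hat\mu_j-2\kappa D\sin\theta_j)^2\le16\kappa^2+4v_j.$$

Finally, $|2\kappa D\sin\theta_j-\mu_j|\le T^3/D^2$. Summing over $j$ and using the choice of $D$ proves both claims. ∎

## Appendix B: Proofs for Linear MDPs

In this appendix, constants hidden in $\mathcal O(\cdot)$ do not depend on $C$. We use three standard inequalities.

- **(F1)** (Freedman, 1975.) Let a real martingale have increments bounded by $R$. With probability $1-e^{-y}$, it is at most $\sqrt{2vy}+Ry$ at all times when its predictable variance is at most $v$.
- **(F2)** (Pinelis, 1994.) Let a Hilbert-space martingale have increments of norm at most $R$ and total conditional second moment at most $v$. With probability $1-2e^{-y}$, its norm is $\mathcal O(\sqrt{vy}+Ry)$ at all times.
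- **(F3)** Let $X_t\in[0,R]$ be $\mathcal G_{t+1}$-measurable for a filtration $(\mathcal G_t)$. With probability $1-e^{-y}$, for all $n$,
$$\sum_{t\le n}\mathbb E[X_t\mid\mathcal G_t]\le2\sum_{t\le n}X_t+2Ry.$$
This follows from Ville's inequality, since $e^{-x}\le1-x/2$ on $[0,1]$.

### B.1 The Potential

**Lemma 2.** Let $p_t=\omega_tn_t^2$. For each $h$, we always have $\sum_tp_t\le4d\iota$.

*Proof.* We have $p_t\le n_t/\Gamma\le H/\Gamma\le1$. By the stopping rule, $a_k:=\sum_{t\in k}p_t\le2$, and so $a_k\le2\log(1+a_k)$.

Since $\det(I+M)\ge1+\mathrm{tr}\,M$ for $M\succeq0$, we have $1+a_k\le\det\Lambda^{k+1}/\det\Lambda^k$. Telescoping and using $\omega_t\le T$ gives $\sum_tp_t\le2d\log(1+H^2T^2)\le4d\iota$. ∎

### B.2 Classical Noise

We define a deterministic class $\mathcal F_h$ of functions $\mathcal S\to[0,H]$, with $\mathcal F_{H+1}=\{0\}$.

- For elimination, $\mathcal F_h=\{\max_aQ_{h,w}(\cdot,a):w\in\mathcal W_h^0\}$.
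- For value iteration, $\mathcal F_h$ contains every $\overline V_h$ and $\underline V_h$ obtainable from at most $K_0$ updates. Each update may use any vector of norm at most $2H\beta$ in place of $\hat w$, and any bonus $\|\phi\|_M$ with $0\preceq M\preceq\beta^2H^2I$.

Let $\varepsilon=1/(10HT^2)$. In both cases the class has $\mathcal O(L)$ bounded parameters, and $|\|\phi\|_M-\|\phi\|_{M'}|\le\|M-M'\|^{1/2}$. So it has a sup-norm $\varepsilon$-net of log-size $\mathcal O(L\iota\log2C)$.

Call $V\in\mathcal F_{h+1}$ *admissible at $(k,h)$* if $\mathbb P_h|V-V_t|(z_t)\le g_t$ for all $t\prec k$. Write $\xi_t(F)=F(s'_t)-\mathbb P_hF(z_t)$.

**Lemma 3.** With probability $1-\delta/3$, the following holds for all $k,h$ and all admissible $V,V'$. For both $F_t=V-V_t$ and $F_t=|V-V'|$,

$$\Big\|\sum_{t\prec k}\omega_t\phi_t\xi_t(F_t)\Big\|_{(\Lambda^k)^{-1}}\le\beta/3.$$

*Proof.* Take $V,V'$ in the net, and $x$ in an $\varepsilon$-net of the ball of radius $H$ in $\mathbb R^d$. Let $k(t)$ be the phase of episode $t$, and consider the martingale

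$$\sum_t\omega_t\langle x,\phi_t\rangle\,\xi_t(F_t)\,\mathbf 1\{\|x\|_{\Lambda^{k(t)}}\le2\}.$$

Its increments are bounded by $4H\omega_tn_t\le4H/\Gamma\le4/\beta$. Apply (F1) with $v=16$, and take a union bound over the nets and $h$. This requires $y=\mathcal O(L\iota\log2C)$.

Now fix $k$ and admissible $V,V'$. The norm in the lemma equals the inner product of the sum with some $x$ satisfying $\|x\|_{\Lambda^k}=1$, and hence $\|x\|_2\le H$. Rounding $x,V,V'$ to the nets changes this inner product by at most $10HT^2\varepsilon=1$.

The rounded $x$ has $\|x\|_{\Lambda^k}\le2$, so all indicators with $t\prec k$ equal one. By admissibility, the rounded functions satisfy

$$\mathbb P_hF_t^2(z_t)\le H(2g_t+2\varepsilon)\le4/\omega_t.$$

The predictable variance is therefore at most $4\sum_{t\prec k}\omega_t\langle x,\phi_t\rangle^2\le16$. So the norm is at most $1+\sqrt{32y}+4y/\beta$, which is at most $\beta/3$ for large $C$. ∎

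### B.3 Readout Noise

The target of the readout in phase $j$ is

$$y^j=\frac H\Gamma\sum_{t\in j}r_tu_t=(\Lambda^j)^{-1/2}\sum_{t\in j}\omega_t\phi_t\big(\mathbb P_hV_t(z_t)-m_t\big).$$

Call a phase *regular* if $|\mathbb P_hV_t(z_t)-m_t|\le g_t$ at all its steps.

**Lemma 4.** With probability $1-\delta/3$, for every $h$ and every $k\le K_0$ whose preceding phases are all regular,

$$\Big\|\sum_{j<k}(\Lambda^j)^{1/2}(\hat y^j-y^j)\Big\|_{(\Lambda^k)^{-1}}\le\beta/3.$$

*Proof.* Let $\mathbb E_j$ condition on all classical information up to the end of phase $j$, except its readouts. Suppose phase $j$ is regular, and let $\tilde y^j$ be the readout before projection.

**Variance.** We have $H|r_t|\le g_t$ and $\omega_tg_t^2\le1$. Lemma 1 gives

$$\sigma_j^2:=\mathbb E_j\|\tilde y^j-y^j\|_2^2=\mathcal O\Big(\frac{d\iota}{H^2\beta^2}+\sum_{t\in j}p_t\Big).$$

By Lemma 2 and the choices of $K_0$ and $\beta$, the sum of $\sigma_j^2$ over regular $j\le K_0$ is $\mathcal O(d\iota)$.

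**Bias.** The stopping rule gives $\|y^j\|_2\le\sum_{t\in j}g_t/\Gamma\le2\tau$. Therefore

$$\|\hat y^j-y^j\|_2\le\|\tilde y^j-y^j\|_2,\qquad \|\hat y^j-\tilde y^j\|_2\le(\|\tilde y^j-y^j\|_2-\tau)_+\le\frac{\|\tilde y^j-y^j\|_2^2}\tau.$$

It follows that $\|\mathbb E_j\hat y^j-y^j\|_2\le1/T+\sigma_j^2/\tau$. Since $\Lambda^j\preceq\Lambda^k$, the biases contribute at most $1+\mathcal O(d\iota/\tau)=\mathcal O(\iota\tau)$ in total.

**Fluctuation.** Let $\epsilon_j=\hat y^j-\mathbb E_j\hat y^j$ for regular $j\le K_0$, and $\epsilon_j=0$ otherwise. Put $Y_k=(\Lambda^k)^{-1/2}\sum_{j<k}(\Lambda^j)^{1/2}\epsilon_j$. Then

$$Y_{j+1}=M_j(Y_j+\epsilon_j),\qquad M_j=(\Lambda^{j+1})^{-1/2}(\Lambda^j)^{1/2},\qquad \|M_j\|\le1.$$

We dilate this process to a martingale. Let $J_1,J_2,\dots$ embed $\mathbb R^d$ isometrically in mutually orthogonal subspaces of a Hilbert space. Define predictable isometries by

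$$E_1=J_1,\qquad E_{j+1}=E_jM_j^\top+J_{j+1}(I-M_jM_j^\top)^{1/2}.$$

The martingale $Z_k=\sum_{j<k}E_j\epsilon_j$ satisfies $E_k^\top Z_k=Y_k$, by induction. Its increments have norm at most $6\tau$, and its total conditional second moment is $\mathcal O(d\iota)$. By (F2) with $y=\iota$, we get $\|Y_k\|_2\le\|Z_k\|=\mathcal O(\iota\tau)$ for all $k$.

Take a union bound over $h$, and choose $C$ large. ∎

### B.4 Optimism and Widths

Define $W_h^k(z)=\mathbb E_{\pi^k}\big[\sum_{h'\ge h}b^k_{h'}(z_{h'})\mid z_h=z\big]$.

**Lemma 5.** On the events of Lemmas 3 and 4, for all $k\le K_0$, all $h$ and all $s$,

$$b_h^k+\rho_h^k\le5W_h^k,\qquad V_1^*(s)-V_1^{\pi^k}(s)\le2W_1^k(s,\pi_1^k(s)).$$

*Proof.* For value iteration, let $\mathcal V_h^k=\{V\in\mathcal F_h:\underline V_h^k\le V\le\overline V_h^k\}$. For elimination, let $\overline V_h^k$ and $\underline V_h^k$ be the pointwise maximum and minimum of $\mathcal V_h^k$. In both cases the sets $\mathcal V_h^k$ decrease in $k$. Put $\Delta_h=\overline V_h^k-\underline V_h^k$.

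We prove by induction on $k$ that phase $k$ is regular and that

$$\mathbb P_h|V-V^k_{h+1}|\le b_h^k+\rho_h^k\quad\text{for all }V\in\mathcal V^k_{h+1}.\tag{3}$$

Assume this for the earlier phases. Then every $V\in\mathcal V^k_{h+1}$ is admissible at $(k,h)$. From (1),

$$\Lambda^k(\hat w^k[V]-w[V])=\sum_{j<k}(\Lambda^j)^{1/2}(\hat y^j-y^j)+\sum_{t\prec k}\omega_t\phi_t\xi_t(V-V_t)-H^{-2}w[V].$$

The last term has $(\Lambda^k)^{-1}$-norm at most $\sqrt d\le\beta/3$. Thus $\|\hat w^k[V]-w[V]\|_{\Lambda^k}\le\beta$, and in particular $\|\hat w^k[V]\|_2\le2H\beta$. The same argument, without readouts, applies to $\check w^k$. So for all $V,V'\in\mathcal V^k_{h+1}$,

$$|\phi^\top\hat w^k[V]-\mathbb P_hV|\le b_h^k,\qquad \big|\phi^\top\check w^k[|V-V'|]-\mathbb P_h|V-V'|\big|\le b_h^k.\tag{4}$$

**Elimination.** Backward induction on $h$ shows that $w_h[V^*_{h+1}]$ remains in $\mathcal W_h^k$, so $V_h^*\in\mathcal V_h^k$. The second part of (4) gives (3), and also $\rho_h^k\le b_h^k+\mathbb P_h\Delta_{h+1}$.

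Each $w\in\mathcal W_h^k$ satisfies $|\phi^\top w-\mathbb P_hV|\le2b_h^k$ for some $V\in\mathcal V^k_{h+1}$. Therefore, for all $w,w'\in\mathcal W_h^k$,

$$Q_{h,w}\le R_h+\mathbb P_h\overline V^k_{h+1}+2b_h^k,\qquad |Q_{h,w}-Q_{h,w'}|\le4b_h^k+\mathbb P_h\Delta_{h+1}.$$

**Value iteration.** We add to the induction the claims that $\overline V_h^k,\underline V_h^k\in\mathcal V_h^k$ and

$$0\le\overline Q_h^k-R_h-\mathbb P_h\overline V^k_{h+1}\le2b_h^k,\qquad 0\le R_h+\mathbb P_h\underline V^k_{h+1}-\underline Q_h^k\le2b_h^k.$$

Proceed backward in $h$. The upper bounds follow from (4). The lower bounds follow from (4), the previous phase (or the initialization), and the monotonicity of $\overline V^k$ and $\underline V^k$ in $k$.

These bounds imply $\underline V_h^k\le V_h^*\le\overline V_h^k$. Together with $\|\hat w^k\|_2\le2H\beta$, this gives membership in $\mathcal V_h^k$. They also give $\mathbb P_h\Delta_{h+1}\le\rho_h^k\le4b_h^k+\mathbb P_h\Delta_{h+1}$, and hence (3).

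**Both planners.** The reference lies in $\mathcal V^k_{h+1}$. By (4), for $t\in k$,

$$|\mathbb P_hV_t(z_t)-m_t|\le\min\{H,b_h^k(z_t)\}\le g_t.$$

So phase $k$ is regular, which closes the induction.

In both cases we have shown $\rho_h^k\le4b_h^k+\mathbb P_h\Delta_{h+1}$ and $V_h^*\le\overline V_h^k$. At the greedy pair $z=(s,\pi_h^k(s))$, the displays above also give

$$\Delta_h(s)\le4b_h^k(z)+\mathbb P_h\Delta_{h+1}(z),\qquad \overline V_h^k(s)\le R_h(z)+\mathbb P_h\overline V^k_{h+1}(z)+2b_h^k(z).$$

Unrolling these along $\pi^k$ proves the lemma. ∎

### B.5 Proof of Theorems 1 and 2

All sums here run over episodes in the first $K_0$ phases. Let $B_t\in[0,\beta H^2]$ be the sum of the bonuses along episode $t$, and let $B=\sum_tB_t$.

For each $h$, apply (F3) with $y=\iota$ and with $\mathcal G_t$ the history up to the pair at step $h$ of episode $t$. Together with Lemma 5, this shows that with probability $1-\delta$ the regret of these episodes, and each sum $G_h=\sum_tg_{t,h}$, is at most

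$$G:=10B+10\beta H^2\iota.$$

Fix $h$. If $1/\omega_t=\Gamma n_t$, then $n_t=\Gamma p_t$. Otherwise $n_t\le\sqrt{p_t(Hg_t+1/T)}$. By Lemma 2 and Cauchy–Schwarz,

$$\sum_tn_t\le4\Gamma d\iota+\sqrt{4d\iota(HG+1)}.$$

Multiplying by $\beta$ and summing over $h$ gives

$$B\le4\beta^2H^3d\iota+\beta H\sqrt{4d\iota\,(10HB+10\beta H^3\iota+1)}.$$

Hence $B$ and $G$ are $\mathcal O(\beta^2dH^3\iota)$, with a constant that depends on neither $c_1$ nor $C$.

It remains to check that there are no further phases. At most $4dH\iota$ phases end by the first stopping condition. Among the first $K_0$ phases, at most $HG/(\Gamma\tau)=\mathcal O(CdH^2\iota^2)$ end by the second. For large $c_1$ the total is less than $K_0$, so these phases contain all $T$ episodes.

The regret is therefore $\mathcal O(C^2dLH^3\iota^3)$. Substituting the two values of $L$ gives the stated bounds.

For the running time, each function used by the value iteration planner is stored as a polynomial-length list of vectors and matrices. It is evaluated only at observed states and, reversibly, inside Feed. ∎

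## Appendix C: Proofs of the Lower Bounds

We count the classical transition as one further call and put $m=q+1$. We purify the agent, and record each action in a register that is not changed afterwards.

### C.1 Proof of Theorem 3

**Construction.** Let $N$ be the least power of two with $N\ge576mT$, and draw $\sigma\in\{\pm1\}^N$ uniformly. The actions are $[N]$.

At step 1 the reward is zero, and each action carries a known label $a\in\{\pm1\}$, with both labels present. It leads to the state $(i,a\sigma_i)$ with $i$ uniform in $[N]$. The two labels have two distinct standard basis vectors as features. The oracle prepares the uniform superposition over $i$ and then XORs the bit $a\sigma_i$ into a second register.

Let $\chi_1,\dots,\chi_N\in\{\pm1\}^N$ be the rows of a Hadamard matrix. Choose unit vectors $v_1,\dots,v_N$ in dimension $\mathcal O(\log N)$ whose pairwise inner products are at most $1/2$ in absolute value. At step 2 and state $(i,b)$, action $l$ has feature $\frac12(1,v_l)$ if $b=\chi_l(i)$, and $(\frac34,0)$ otherwise.

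Each episode announces the step-2 reward vector $(1,v_j)$ for a fresh uniform $j$. Then $V_2^*(i,b)$ equals $1$ if $b=\chi_j(i)$ and $3/4$ otherwise. With $Y=\langle\sigma,\chi_j\rangle/\sqrt N$,

$$Q_1^*(s_1,a)=\frac78+\frac{aY}{8\sqrt N}.$$

The episode's regret is at least $(|Y|-aY)/(8\sqrt N)$, averaged over the agent's choice of $a$. Since $\mathbb EY^2=1$ and $\mathbb EY^4\le3$, we have $\mathbb E|Y|\ge1/\sqrt3$. It suffices to prove $\mathbb E[aY]\le1/4$.

**Correlation bound.** View the agent's state $\Psi(\sigma)$ as a vector-valued function, with the $L^2$ norm over $\sigma$. Write $\Psi=\Psi_0+\sigma_i\Psi_1$ with $\Psi_0,\Psi_1$ independent of $\sigma_i$, and define $\partial_i\Psi=\Psi_1$. Put

$$\nabla_j=N^{-1/2}\sum_i\chi_j(i)\,\partial_i.$$

Multiplication by $\sigma_i$ equals $\partial_i+\partial_i^*$, so multiplication by $Y$ equals $\nabla_j+\nabla_j^*$.

Condition on the earlier announcements. Before the episode, $\Psi$ has degree at most $mT$ and does not depend on $j$. By orthogonality of the Hadamard matrix and Parseval's identity,

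$$\mathbb E_j\|\nabla_j\Psi\|^2=\frac1N\sum_i\|\partial_i\Psi\|^2\le\frac{mT}N.$$

Unitaries independent of $\sigma$ commute with $\nabla_j$. Up to such unitaries, each call has the form $O=\Pi_0+\sum_i\sigma_i\Pi_i$ for orthogonal projectors summing to $I$. This includes inverse and controlled calls. If $\sigma^{\oplus i}$ denotes $\sigma$ with coordinate $i$ flipped, then

$$(\nabla_jO-O\nabla_j)\Psi(\sigma)=N^{-1/2}\sum_i\chi_j(i)\,\Pi_i\Psi(\sigma^{\oplus i}).$$

This has norm at most $N^{-1/2}$. So the state $\Psi'$ after the episode satisfies

$$\mathbb E_j\|\nabla_j\Psi'\|\le\frac{\sqrt{mT}+m}{\sqrt N}\le3\sqrt{\frac{mT}N}\le\frac18.$$

Let $M$ be the $\pm1$-valued observable that reads the chosen label. It commutes with $\nabla_j$, and therefore

$$\mathbb E[aY]=2\,\mathbb E_j\,\mathrm{Re}\langle M\Psi',\nabla_j\Psi'\rangle\le\tfrac14.$$

The total regret is $\Omega(T/\sqrt N)=\Omega(\sqrt{T/q})$. ∎

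### C.2 Proof of Theorem 4

**Construction.** Let $n=\lceil\log_22T\rceil$, $c=1/192$ and $\epsilon=c/(m\sqrt T)$. The unknown parameter $\theta$ and each initial state $x$ are uniform in $\mathbb F_2^n$. Put $\chi_\theta(x)=(-1)^{\theta\cdot x}$.

Action $a\in\{\pm1\}$ leads to a state of reward one with probability $\frac12(1+a\chi_\theta(x)\sin2\epsilon)$, and otherwise to a state of reward zero. Its oracle is the real rotation by the angle $\pi/4+a\chi_\theta(x)\epsilon$.

At any pair, two models differ by $0$ or $\pm\sin2\epsilon$. So a point can be eluder-independent of its predecessors only if two models agree on all of them and differ at it. Its $x$ must then lie outside their linear span. The eluder dimension is thus at most $n$.

**Comparison with the null model.** Let $\Psi_\theta$ be the agent's state, and let $\Psi_\circ$ be its state for the same initial states when $\epsilon=0$.

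An episode from $x$ applies an isometry $A_x(\eta)$ with $\eta=\epsilon\chi_\theta(x)$. It contains at most $m$ rotations depending on $\eta$, so $\|A_x'\|\le m$ and $\|A_x''\|\le m^2$. By Taylor's theorem, the episode changes $\mathbb E_\theta\langle\Psi_\circ,\Psi_\theta\rangle$ by at most

$$m\epsilon\,\big\|\mathbb E_\theta[\chi_\theta(x)\Psi_\theta]\big\|+m^2\epsilon^2/2.$$

The state before the episode does not depend on $x$. By Parseval's identity, the squared norm above therefore has mean $2^{-n}\le1/T$. Summing over episodes gives $\mathbb E\|\Psi_\theta-\Psi_\circ\|^2\le2c+c^2\le3c$ after every episode.

In the null model the action is independent of $\theta$, and $\mathbb E_\theta\chi_\theta(x)=0$ unless $x=0$. Hence

$$\mathbb E[a\chi_\theta(x)]\le2^{-n}+2\sqrt{3c}\le\tfrac34.$$

Each episode has expected regret at least $\frac18\sin2\epsilon$, so the total is $\Omega(\sqrt T/q)$. ∎
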